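# Absence of barren plateaus in finite local-depth circuits by counting Pauli labelings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a variational quantum circuit from a random start requires gradients that are not exponentially small. Zhang, Liu and Zhang gave a lower bound on the gradient variance of any circuit of local 2-designs in terms of a set of paths through the circuit. They deduced that finite local-depth circuits have no barren plateaus for local Hamiltonians. We give a short proof of both results with the original constants. A symmetry argument shows that the variance is a weighted count of Pauli labelings of the wires. A path set specifies a family of labelings of equal weight, and counting this family gives the general bound. The bound for finite local depth needs only one labeling. The same count expresses the variance exactly as a sum over path sets.

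*Introduction.—* The variational quantum eigensolver searches for a ground state by minimizing the energy over the parameters of a circuit [1]. A major obstacle is the barren plateau, on which gradients are exponentially small in the number of qubits [2]. Shallow circuits avoid it for local Hamiltonians [3, 4], but shallow circuits of geometrically local gates cannot prepare topological order [5].

Zhang, Liu and Zhang [6] showed that it is enough to limit the number of blocks acting on each qubit, whatever the total depth. This follows from their main theorem, a path-set bound for arbitrary architectures. Their proof evolves two copies of each Hamiltonian term backward using the Weingarten formula, as in Ref. [4]. It inserts selection channels along the paths, and analyzes in turn paths that stay apart, merge and split. Selection channels were later applied to the variance of the cost itself [7].

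Short arguments are known for related statements. For two-site gates, the cost variance has been bounded by random walks [8, 9] and by low-weight Pauli paths [10]. Gradient bounds have been obtained by fixing Clifford gates along a route [11] and, for circuits of Pauli rotations, by passing to Clifford angles [12]. These works do not state the path-set bound, which covers a prescribed derivative, all block sizes and all routes.

In this Letter, we prove that bound by counting. The tool is the orthogonality of Pauli paths, which we take from work on random circuits [13, 14], in particular Aharonov *et al.* [15], and reprove below. We add two observations. The derivative of a block has the same symmetries as the block, so one lemma treats both. Also, the length and head width of Ref. [6] just record how many Pauli strings fit on the edges of a path set. These strings can be chosen independently, so it does not matter how the paths meet. The proof needs no Weingarten calculus, no selection channels and no cases.

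*Basic setup.—* We use the setting of Ref. [6]. The circuit $\mathbf U=B_M\cdots B_1$ acts on $N$ qubits in the state $\rho_0=|\mathbf 0\rangle\langle\mathbf 0|$. The blocks are independent, and $B_k$ is a unitary 2-design on a set $s(B_k)$ of qubits. The differential block is $B_m=R\,e^{-i\theta\Omega}L$. Here $\Omega\ne I$ is a Pauli string on $s(B_m)$, and $L,R$ are independent 2-designs on $s(B_m)$. The angle $\theta$ is fixed, or is drawn independently of $L$, $R$ and the other blocks. Put

$$
d_k=4^{|s(B_k)|}-1,\qquad \kappa=2(d_m+1)/d_m>2 .
$$

The cost is $C=\operatorname{tr}(\rho_0\mathbf U^\dagger H\mathbf U)$, where $H=\sum_j\lambda_jh_j$ with distinct Pauli strings $h_j\neq I$. Every qubit in the support $s(h_j)$ of a term is acted on by some block. We may therefore delete the qubits on which no block acts.

*General lower bound.—* The blocks cut each qubit line into *wires*: an initial wire, the wires between consecutive blocks, and a final wire. A *labeling* puts one of $I,X,Y,Z$ on every wire. It gives each block $B_k$ an incoming string $\tau_k$ and an outgoing string $\sigma_k$. The block is *idle* if both strings equal $I$, and *active* if neither does. A labeling is *legal for $h_j$* if

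1. the final wires spell $h_j$, and the initial wires carry only $I$ and $Z$;
2. every block is idle or active, and $B_m$ is active.

Lemma S2 of the Supplemental Material states that

$$
\operatorname{Var}[\partial_\theta C]=\kappa\sum_j\lambda_j^2\sum_{\text{legal for }h_j}\ \prod_{B_k\text{ active}}\frac1{d_k}. \tag{1}
$$

Any family of legal labelings thus gives a lower bound. The labelings carried by a path set give the main theorem of Ref. [6]. Its precise statement and proof are also in the Supplemental Material.

**Theorem 1 (informal version).** *For each $h_j$ with $B_m$ in its causal cone, choose a set $P_j$ of paths from $\rho_0$ to $h_j$ that covers $h_j$ and visits $B_m$. If $P_j$ has length $l(P_j)$ and head width $w(P_j)$, then $h_j$ contributes at least $\lambda_j^2\,2^{1-2l(P_j)-w(P_j)}$ to the variance.*

*Finite local-depth circuits.—* The second theorem of Ref. [6] can be read directly from Eq. (1).

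**Theorem 2.** *Let each qubit lie in at most $\chi$ blocks, let each block act on at most $\beta$ qubits, and let each $h_j$ act on at most $r$ qubits. Then*

$$
\operatorname{Var}[\partial_\theta C]\ \ge\ 4^{-r\chi\beta}\sum_{j:\ s(h_j)\cap s(B_m)\neq\varnothing}2\lambda_j^2 . \tag{2}
$$

*Proof.* For such a $j$, put $h_j$ on the final wires, $Z$ on all other wires of the qubits in $s(h_j)$, and $I$ elsewhere. The blocks that meet $s(h_j)$, including $B_m$, are active, and the others are idle. So this labeling is legal. It has at most $r\chi$ active blocks, each with $d_k<4^\beta$. ∎

For constant $r$, $\chi$ and $\beta$, the prefactor is independent of $N$ and of the total depth. Hence $\partial_\theta C$ has no barren plateau if some term with a coefficient of constant size meets $B_m$.

*Discussion.—* Both theorems come from keeping some of the terms of one positive sum. Keeping all of them turns the path-sum inequality noted in Ref. [6] into an identity (Corollary S3). Equation (1) also gives exact values, as we illustrate for a ladder circuit. We have treated only the gradient bounds of Ref. [6], and not its numerical results or its discussion of classical simulation.

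---

# Supplemental Material

Section I fixes notation. Section II proves Eq. (1) and Theorem 1, using no result from the references.

## I. Preliminaries

A random unitary $V$ on $n$ qubits is a *2-design* if $V\otimes\bar V$ and $V^{\otimes2}\otimes\bar V^{\otimes2}$ have the same averages as under the Haar measure. The *transfer matrix* $T_V$ is indexed by Pauli strings and defined by

$$
V^\dagger\sigma V=\sum_\tau T_V(\tau,\sigma)\,\tau,\qquad T_V(\tau,\sigma)=2^{-n}\operatorname{tr}(\tau V^\dagger\sigma V). \tag{S1}
$$

It is a real orthogonal matrix. We have $T_V(I,I)=1$, and the other entries in row $I$ and column $I$ vanish. Write $T_k=T_{B_k}$ and $\dot T_m=\partial_\theta T_m$. Row $I$ and column $I$ of $\dot T_m$ vanish entirely.

## II. Theorems and Proofs

**Lemma S1.** *The entries $T_k(\tau,\sigma)$ with $\tau,\sigma\neq I$ have mean zero, are pairwise uncorrelated, and have variance $1/d_k$. The same holds for $\dot T_m$, with variance $\kappa/d_m$.*

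*Proof.* Let $S$ be either matrix, and let $d=4^n-1$, where $n$ is the size of its block. Only first and second moments occur, so we may take the 2-designs to be Haar random. Multiplying the block on both sides by fixed unitaries then shows that the arrays $S(\tau,\sigma)$ and $S(u\tau u^\dagger,v^\dagger\sigma v)$ have the same distribution for all unitaries $u,v$.

Given two distinct Pauli strings, some Pauli string anticommutes with exactly one of them. Taking it as $u$ or $v$, we can reverse the sign of the product of any two distinct entries. We can likewise reverse the sign of any single entry with $\tau\ne I$. These quantities therefore have mean zero.

All Pauli strings other than $I$ have the same spectrum, so they are unitarily conjugate. Hence the $d^2$ entries have equal variance, and it remains to compute the sum of their squares. For $T_k$ this sum is $d$, by orthogonality. For the derivative, $\dot T_m=T_L\,A\,T_{Re^{-i\theta\Omega}}$, where $A$ is the matrix of $\sigma\mapsto i[\Omega,\sigma]$. This matrix has one entry $\pm2$ for each of the $4^n/2$ strings that anticommute with $\Omega$, and is otherwise zero. The outer factors are orthogonal, so the sum is $2\cdot4^n=\kappa d$. ∎

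**Lemma S2.** *The derivative $\partial_\theta C$ has mean zero, and its variance is given by Eq. (1).*

*Proof.* Expand $\mathbf U^\dagger h_j\mathbf U$ by applying Eq. (S1) at every block. The expectation of a Pauli string in $\rho_0$ is $1$ if it contains only $I$ and $Z$, and is $0$ otherwise. Differentiating and dropping the vanishing terms gives

$$
\partial_\theta C=\sum_j\lambda_j\sum_{\text{legal for }h_j}\dot T_m(\tau_m,\sigma_m)\prod_{k\ne m}T_k(\tau_k,\sigma_k). \tag{S2}
$$

Averages factorize over the independent blocks, so each term has mean zero by Lemma S1. Two distinct labelings, for the same $j$ or not, select distinct entries at some block. The product of these entries has mean zero, also when one of them is the constant $T_k(I,I)$. Thus the terms are uncorrelated, and their variances add up to Eq. (1). ∎

We now recall the definitions of Ref. [6]. Regard $\rho_0$ as $B_0$. For $0\le a<b$, let $c_{ab}$ be the number of wires running directly from $B_a$ to $B_b$. This is the size of the connecting support in Ref. [6], or of the forward residual support when $a=0$. If $c_{ab}>0$, we call $(a,b)$ an *edge*. Distinct edges have no wire in common.

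**Definition S1.** A *path* is a chain of edges $(0,k_1),(k_1,k_2),\dots$ that ends at a block having a final wire. A *path set* $P$ is a collection of paths, and $\mathrm{Edge}(P)$ is the union of their edge sets. The *length* and *head width* of $P$ are

$$
l(P)=\sum_{(a,b)\in\mathrm{Edge}(P)}\log_4\frac{d_b}{4^{c_{ab}}-1},\qquad
w(P)=\sum_{(0,b)\in\mathrm{Edge}(P)}\log_2\frac{4^{c_{0b}}-1}{2^{c_{0b}}-1}.
$$

**Definition S2.** A block is *terminal* for $h_j$ if it is the last block on some qubit of $s(h_j)$. The *causal cone* of $h_j$ consists of the blocks from which a chain of edges, possibly empty, leads to a terminal block. A path set $P$ is *admissible* for $h_j$ if it visits every terminal block, and such a chain from $B_m$ lies in $\mathrm{Edge}(P)$.

In particular, every set of paths from $\rho_0$ to $h_j$ that covers $h_j$ and visits $B_m$ is admissible. Additional paths that end elsewhere are allowed.

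**Theorem 1.** *Let $J$ be the set of $j$ for which $B_m$ lies in the causal cone of $h_j$. Each $j\in J$ has an admissible path set, and for every choice of admissible path sets $P_j$,*

$$
\operatorname{Var}[\partial_\theta C]\ \ge\ \sum_{j\in J}\lambda_j^2\,2^{\,1-2l(P_j)-w(P_j)} . \tag{S3}
$$

*Proof.* For existence, take a chain from $B_m$ to a terminal block, extend it back to $\rho_0$ along a qubit line, and add the lines of the qubits in $s(h_j)$.

Fix $j$ and $P=P_j$. Let $\nu_{ab}$ be the number of strings other than $I$ on the wires of the edge $(a,b)$, where only the letters $I,Z$ are allowed if $a=0$. Thus $\nu_{0b}=2^{c_{0b}}-1$, and $\nu_{ab}=4^{c_{ab}}-1$ for $a>0$. Definition S1 says exactly that

$$
2^{-2l(P)-w(P)}=\prod_{(a,b)\in\mathrm{Edge}(P)}\frac{\nu_{ab}}{d_b}, \tag{S4}
$$

and each factor is at most $1$.

Let $K$ be the set of blocks from which a chain in $\mathrm{Edge}(P)$ leads to a terminal block. It contains $B_m$ and all terminal blocks. Let $E$ be the set of edges of $P$ that end in $K$. These edges start in $K$ or at $\rho_0$. Every block of $K$ lies on a path of $P$, so it has an incoming edge in $E$. It also has an outgoing edge in $E$ or is terminal.

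Put $h_j$ on the final wires, any of the $\nu_{ab}$ strings on each edge $(a,b)\in E$, and $I$ elsewhere. The blocks of $K$ are then active and all others are idle, so all these labelings are legal. Their total weight in the inner sum of Eq. (1) is

$$
\frac{\prod_{(a,b)\in E}\nu_{ab}}{\prod_{B_k\in K}d_k}\ \ge\ \prod_{(a,b)\in E}\frac{\nu_{ab}}{d_b}\ \ge\ 2^{-2l(P)-w(P)} . \tag{S5}
$$

The first inequality holds because each block of $K$ ends at least one edge of $E$. The second follows from Eq. (S4). Multiply by $\kappa\lambda_j^2\ge2\lambda_j^2$ and sum over $j$. ∎

This completes the proof of the main theorem. We close with two remarks.

First, the count above accounts for every legal labeling as $E$ varies.

**Corollary S3.** *Let $\mathcal E_j$ be the family of edge sets of the admissible path sets for $h_j$ whose paths all end at terminal blocks. Let $K(E)$ be the set of blocks visited by $E$. Then*

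$$
\operatorname{Var}[\partial_\theta C]=\kappa\sum_{j\in J}\lambda_j^2\sum_{E\in\mathcal E_j}\frac{\prod_{(a,b)\in E}\nu_{ab}}{\prod_{B_k\in K(E)}d_k}. \tag{S6}
$$

*Proof.* Given a legal labeling, let $E$ be the set of edges whose string is not $I$. Every active block has an incoming edge in $E$, and has an outgoing edge in $E$ or is terminal. So each edge of $E$ extends within $E$ to a path ending at a terminal block. Since $B_m$ and all terminal blocks are active, $j\in J$ and $E\in\mathcal E_j$. The legal labelings with a given $E\in\mathcal E_j$ are exactly those counted in Eq. (S5). ∎

Second, the link from $B_m$ to $h_j$ in Definition S2 cannot be dropped. The main text of Ref. [6] provides it by taking paths from $h_j$ to $\rho_0$, but the formal definition in its supplement leaves it implicit.

To see that it is needed, take the ladder in which $B_k$ acts on qubits $k$ and $k+1$, with $N=M+1$, $H=Z_N$ and $m=1$. In a legal labeling all blocks are active. There are $3$ choices on the pair of initial wires of $B_1$, $3$ on each of the $M-1$ internal wires, and $2$ on each of the other $M-1$ initial wires. Equation (1) gives

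$$
\operatorname{Var}[\partial_\theta C]=\frac{32}{15}\cdot\frac{3\cdot6^{M-1}}{15^M}=\frac{32}{75}\Big(\frac25\Big)^{M-1}. \tag{S7}
$$

The two one-edge paths $(0,1)$ and $(0,M)$ visit $B_m$ and cover $H$ without linking them. For this path set, the right side of Eq. (S3) would be $2/75$, which exceeds the variance for $M\ge5$.
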